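# The Optimal Size of Gaussian Mixture Filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian mixtures are a standard tool for the recursive estimation of nonlinear systems. Their cost depends on the number of components, which algorithms choose heuristically and convergence results take as given. In this paper, we determine how fast this number must grow. Consider a smooth noise-free system with Lyapunov exponents $\lambda_1\ge\dots\ge\lambda_d$ and a small initial uncertainty, observed by a noisy sensor that delivers $I$ nats per step. The smallest mixture that approximates the filter density in $L_1$ grows at the exponential rate
$$R_*=\sum_{i=1}^d\left(\lambda_i-\tfrac12\lambda_d\right)^+-I .$$
An explicit recursive filter attains this rate. The matching lower bound covers mixtures with arbitrary weights and covariances, under a curvature condition that holds in generic coordinates. With process noise of size $\sigma$, at least $\sigma^{-d_0/2+o(1)}$ components are needed at some time, whatever the sensor, where $d_0$ is the number of nonnegative exponents. We verify the hypotheses for the Lorenz 63 system and obtain the growth law $t^{7/2}$ for two-body orbit uncertainty.

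## I. Introduction

Estimating the state of a nonlinear system from noisy measurements is a basic task in tracking, navigation and weather prediction. For linear Gaussian systems the conditional density is a single Gaussian, computed by the Kalman filter [1]. Nonlinear dynamics bend and fold this density, and Gaussian sums were introduced to follow it [2]. Later filters adapt the weights [3], or split and merge components when an indicator of nonlinearity becomes large [4], [5]. These methods rest on the fact that every density can be approximated by a mixture. That fact does not say how large the mixture has to be.

Particle filters avoid a parametric form, but their weights degenerate in high dimension [6]. The particle Gaussian mixture (PGM) filter of Raihan and Chakravorty [7] propagates particles and clusters them into a mixture with a time-varying number of components. Its analysis gives $L_1$ convergence with a sample size free of the curse of dimensionality, under the "compressive" assumption that the densities are finite mixtures. That sample size is at least proportional to the number of components, which is left unspecified. The cost of this filter, like that of every mixture filter, therefore depends on how compressible the filter density is.

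In this paper, we answer this question with the formula for $R_*$ above. The formula resembles Pesin's entropy formula $\sum_i\lambda_i^+$ [8], with the threshold moved from $0$ to $\lambda_d/2$. The reason is that the density at time $n$ lies on curved sheets of thickness $e^{\lambda_dn}$, and an ellipsoid inside such a sheet typically has width at most $e^{\lambda_dn/2}$. The result holds in every dimension, allows zero exponents, and requires neither uniform hyperbolicity nor filter stability. It shows that no clustering, splitting or merging rule can keep an $L_1$-accurate mixture small.

Section II defines the size of a representation and states the assumptions. Section III presents the filter and proves the two bounds. Section IV treats coordinates and process noise. Section V works out three examples.

## II. Preliminaries: The Size of a Mixture Representation

Let $f$ be a $C^\infty$ diffeomorphism of $\mathbb R^d$, for instance the flow between two measurement times. Consider
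$$x_n=f(x_{n-1}),\qquad z_n=h(x_n)+\zeta_n,\qquad x_0\sim\pi_0 . \tag{1}$$
The sensor $h$ is locally Lipschitz, and $h=0$ gives pure prediction. The $\zeta_n$ are standard Gaussian vectors with density $g$, independent of each other and of $x_0$. The filter density is
$$\pi_n(f^n(x))=\frac{\pi_0(x)}{|\det Df^n(x)|}\,\frac{p(z_{1:n}\mid x)}{p(z_{1:n})}. \tag{2}$$

Write $\mathcal G(\cdot\,;\mu,P)$ for a Gaussian density and $\mathrm{TV}$ for half the $L_1$ distance. Define
$$\mathcal E_n(M)=\mathbb E\inf_q \mathrm{TV}(\pi_n,q),\qquad M_n(\epsilon)=\min\{M:\mathcal E_n(M)\le\epsilon\},$$
where $q$ ranges over all Gaussian mixtures with at most $M$ components. The infimum is inside the expectation, so $q$ may be chosen with full knowledge of $\pi_n$.

We often use the following consequence of the triangle inequality.

**(S)** If two joint laws of $(x_n,z_{1:n})$ are at distance $t$ in TV, then their filters are at expected distance at most $2t$, and their functions $\mathcal E_n$ differ by at most $3t$. This applies in particular when only the priors differ, by $t$.

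**Assumption 1.** There are a bounded Borel set $\Omega$ of positive volume with $f(\Omega)\subset\Omega$, and a compactly supported ergodic invariant probability $\nu$, with the following property. Whenever $\nu(A)=1$, Lebesgue almost every $x\in\Omega$ has a point $x'\in A$ such that $|f^k(x)-f^k(x')|\to0$ exponentially. The Lyapunov exponents $\lambda_1\ge\dots\ge\lambda_d$ of $\nu$ satisfy $\chi:=-\lambda_d>0$.

The property holds with $x'=x$ on an ergodic component of positive volume of a volume-preserving map. It also holds for attractors carrying a hyperbolic Sinai–Ruelle–Bowen (SRB) measure [9]. Let $I$ be the limit of $1/n$ times the mutual information between $x_0\sim\nu$ and $z_{1:n}$. Put $\Lambda=\operatorname{diag}(e^{\lambda_i})$ and
$$\lambda_i'=\min(\lambda_i,\lambda_d/2),\qquad R_*=\sum_i(\lambda_i-\lambda_i')-I .$$

**Lemma 1.** *Let Assumption 1 hold.*

*(a) For almost every $x\in\Omega$ there is an invertible $U_0$, measurable in $x$, such that $U_k=Df^k(x)U_0\Lambda^{-k}$ satisfies $\log\|U_k^{\pm1}\|=o(k)$. We call such points regular.*

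*(b) We have $0\le I\le\sum_i\lambda_i^+$, and hence $R_*\ge0$. For every density $\pi_0$ on $\Omega$, almost surely,*
$$\frac1n\log\frac{p(z_{1:n}\mid x_0)}{p(z_{1:n})}\to I,\qquad \frac1n\log\pi_n(x_n)\to I-\sum_i\lambda_i .$$

*Proof.* (a) By Oseledets' theorem, $((Df^k)^TDf^k)^{1/2k}$ converges $\nu$-almost everywhere to a matrix with eigenvalues $e^{\lambda_i}$. By Ruelle's perturbation theorem [10, Theorem 4.1], the limit still exists, with the same eigenvalues, if the factors undergo a small exponentially decaying perturbation. This applies to the orbit of $x$ after finitely many steps. Take as the columns of $U_0$ the eigenvectors of the limit, pulled back to $x$. The $i$th column grows at rate $\lambda_i$, and the determinant grows at rate $\sum_i\lambda_i$. Thus $\|U_k\|\le e^{o(k)}$ and $|\det U_k|=e^{o(k)}$, and Cramer's rule bounds $U_k^{-1}$.

(b) Take a finite partition of the support of $\nu$ into sets of diameter at most $t$. The mutual information is at most the entropy of the itinerary of $x_1,\dots,x_n$ plus $Cnt^2$. So $I$ is at most the entropy of $\nu$, which is at most $\sum_i\lambda_i^+$ by Ruelle's inequality [11].

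When $x_0\sim\nu$, the measurements are stationary and ergodic. By Barron's theorem [12], $-\frac1n\log p_\nu(z_{1:n})$ then converges almost surely to their differential entropy rate, which is $I-\mathbb E\log g(\zeta_1)$.

Exponentially asymptotic orbits give equivalent laws to the whole measurement sequence, since the difference of the means is square summable. By Assumption 1, the law of this sequence under $\pi_0$ is therefore absolutely continuous with respect to its law under $\nu$. Hence $p(z_{1:n})/p_\nu(z_{1:n})$ has a finite positive limit almost surely under $\pi_0$. The first limit now follows from the law of large numbers for $\log g(\zeta_k)$. The second follows from (2). ∎

The lower bound also requires the sheets to be curved. Let $m\le d-1$ be the number of exponents greater than $\lambda_d/2$. For a regular $x$, let $u_1,\dots,u_d$ be the columns of $U_0$, and let $\Gamma$ be a smooth hypersurface through $x$ tangent to $u_1,\dots,u_{d-1}$. Restrict the second fundamental form of $f^n(\Gamma)$ at $f^n(x)$ to the span of $Df^nu_1,\dots,Df^nu_m$. Let $\kappa_n(x)$ be the absolute value of its determinant in an orthonormal basis, with $\kappa_n=1$ if $m=0$. For a chaotic planar map, this is the curvature of the image of a curve.

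**Assumption 2.** For some measurable choice of $U_0$ and $\Gamma$, there is $p_*>0$ such that
$$\liminf_n\mathrm{Prob}\big(\kappa_n(x_0)\ge e^{-\theta n}\big)\ge p_*$$
for every $\theta>0$ and every density $\pi_0$ on $\Omega$.

Section IV shows that, in generic coordinates, Assumption 1 implies Assumption 2 with $p_*=1$.

## III. A Gaussian Mixture Filter of Optimal Size

In this section, we first describe the filter and prove that any rate above $R_*$ suffices for it. We then show that no mixture can do better, and compare the result with earlier work. Constants and $o(n)$ terms may depend on the orbit, but are uniform over $k\le n$.

### A. The Algorithm

Fix a horizon $n$ and a number $\delta>0$. Define $J_0=\mathrm{Id}$ and
$$J_k(y)=Df^{-1}(y)^T\,J_{k-1}(f^{-1}(y))\,Df^{-1}(y)+e^{\chi k}\,\mathrm{Id},\qquad P_k(y)=e^{-2\delta n}J_k(y)^{-1}. \tag{3}$$
This is the information recursion of an extended Kalman filter along the backward orbit of $y$, with a fictitious measurement of accuracy $e^{-\chi k/2}$.

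**Algorithm 1.** Set $\hat\pi_0=\pi_0$. For $k=1,\dots,n$:

1. **Sampling:** Draw $N$ independent points from $\hat\pi_{k-1}$, and map them by $f$ to $y^1,\dots,y^N$.
2. **Shaping:** Compute $P_k(y^i)$ from (3).
3. **Measurement update:** Set $\hat\pi_k=\sum_i\omega_i\,\mathcal G(\cdot\,;y^i,P_k(y^i))$, with $\omega_i\propto g(z_k-h(y^i))$.

The algorithm uses $O(Nn^2)$ evaluations of $f^{\pm1}$ and their Jacobians.

### B. Analysis of the Filter

Along the true orbit, write $|v|_k=(v^TJ_k(x_k)v)^{1/2}$. Put $\epsilon_n=e^{-\delta n/3}$.

**Lemma 2.** *Let $x_0$ be regular, let $n$ be large, and let $k\le n$.*

*(a) $e^{\chi k/2}|v|\le|v|_k\le e^{\chi k+o(n)}|v|$, and $\det J_k(x_k)^{1/2}\le\exp(-k\sum_i\lambda_i'+o(n))$.*

*(b) If $k\ge1$ and $|y-x_k|_k\le2e^{-\delta n/2}$, then $|f^{-1}(y)-x_{k-1}|_{k-1}\le(1+\epsilon_n)|y-x_k|_k$.*

*(c) If $|y-x_k|_k\le e^{-\delta n/2}$, then $|f^{j-k}(y)-x_j|_j\le2e^{-\delta n/2}$ for $0\le j\le k$, and*
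$$(1-\epsilon_n)J_k(x_k)\preceq J_k(y)\preceq(1+\epsilon_n)J_k(x_k).$$

*Proof.* (a) Unrolling (3) gives
$$|v|_k^2=\sum_{j=0}^ke^{\chi j}\,|U_j\Lambda^{j-k}U_k^{-1}v|^2 .$$
The term $j=k$ gives the lower bound. Each exponent $\chi j-2\lambda_i(k-j)$ is largest at $j=0$ or $j=k$. Therefore
$$U_k^TJ_k(x_k)U_k\preceq e^{o(n)}\operatorname{diag}(e^{-2k\lambda_i'}),$$
which gives both upper bounds.

(b) Let $v=y-x_k$. By (3), $|Df^{-1}(x_k)v|_{k-1}\le|v|_k$. By (a), the Taylor remainder has $|\cdot|_{k-1}$-norm at most $e^{\chi k+o(n)}|v|^2\le e^{o(n)}|v|_k^2$.

(c) Iterating (b) gives the first claim. With $y_j=f^{j-k}(y)$, part (a) gives
$$|(Df^{-1}(y_j)-Df^{-1}(x_j))v|_{j-1}\le e^{\chi j+o(n)}|y_j-x_j|\,|v|\le e^{-\delta n/2+o(n)}|v|_j .$$
By (3) and the triangle inequality, each step therefore widens the bounds on the ratio of the norms of $J_j(y_j)$ and $J_j(x_j)$ by a factor $1\pm e^{-\delta n/2+o(n)}$. There are at most $n$ steps. ∎

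Algorithm 1 is a sampling approximation to the filter of the *perturbed model*
$$y_0\sim\pi_0,\quad y_k^-=f(y_{k-1}),\quad y_k\sim\mathcal G(\cdot\,;y_k^-,P_k(y_k^-)),\quad z_k'=h(y_k^-)+\zeta_k', \tag{4}$$
where the $\zeta'_k$ are again independent standard Gaussian vectors. Although the perturbations grow chaotically, they hardly change the joint law of the final state and the measurements.

**Lemma 3.** *Let $\pi_0$ be a density on $\Omega$. The models (1) and (4) can be coupled so that, with probability tending to one, $y_n=x_n$, $z'_{1:n}=z_{1:n}$, and*
$$|y_k-x_k|_k,\ |y_k^--x_k|_k\le e^{-\delta n/2}\quad\text{for all }k\le n. \tag{5}$$
*This remains true if $P_k=\sigma_k^2\,\mathrm{Id}$ with $0<\sigma_k\le e^{-\chi k-\delta n}$. It also remains true if $h(y_k)$ replaces $h(y_k^-)$.*

*Proof.* Construct a path backward from the true state. Put $y_n=x_n$ and
$$y_k^-=y_k+P_k(y_k)^{1/2}\xi_k,\qquad y_{k-1}=f^{-1}(y_k^-),$$
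with independent standard Gaussian $\xi_k$. With probability tending to one, all $|\xi_k|\le n$. As long as (5) holds, Lemma 2 bounds the $|\cdot|_k$-norm of each displacement by $e^{-\delta n+o(n)}$. By Lemma 2(b), the accumulated displacement is at most $2n$ times this. Backward induction proves (5).

The density of the path $y_{0:n}$ so constructed is
$$\pi_0(x_0)\prod_{k=1}^n\frac{|\det Df(y_{k-1})|}{|\det Df(x_{k-1})|}\,\mathcal G(y_k^-;y_k,P_k(y_k)),\qquad x_k=f^{k-n}(y_n).$$
The path density of (4), started from a continuous density $\rho$, is $\rho(y_0)\prod_k\mathcal G(y_k;y_k^-,P_k(y_k^-))$. By (5) and Lemma 2(c), corresponding factors in the two products have ratio $1+O(n^2\epsilon_n)$.

The ratio $L$ of the forward density to the backward density thus tends in probability to $\rho(x_0)/\pi_0(x_0)$. The TV distance between the path laws is $\mathbb E(1-L)^+$, which tends to $\mathrm{TV}(\rho,\pi_0)$. Replacing $\rho$ by $\pi_0$ in (4) costs at most the same amount. Since $\rho$ can be arbitrarily close to $\pi_0$, the two path laws are at distance $o(1)$.

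Given a path satisfying (5), the two measurement laws are Gaussian with the same covariance and exponentially close means. The joint laws are therefore at distance $o(1)$, and a maximal coupling completes the proof. Every step applies to the two variants. ∎

We next bound the sampling error. Let $K_k(y';y,z)$ be the density of $(y_k,z_k')$ given $y_{k-1}=y'$. Let $\gamma_k(y,z_{1:k})$ be the joint density of $(y_k,z'_{1:k})$, and put $c_k=\int\gamma_k\,dy$. The truncation below is the one used for channel resolvability by Han and Verdú [13].

**Lemma 4.** *Suppose that in (4), with probability at least $1-\epsilon$,*
$$K_k(y_{k-1};y_k,z_k')\le A\,\frac{\gamma_k(y_k,z'_{1:k})}{c_{k-1}(z'_{1:k-1})}\quad\text{for all }k\le n. \tag{6}$$
*Then Algorithm 1, run on $z'_{1:n}$, is at expected distance at most $2\epsilon+2n\sqrt{A/N}$ from the exact filter of (4).*

*Proof.* Fix the measurements. Let $\xi^i\sim\hat\pi_{k-1}$ be the points sampled at step $k$. Define $\hat\gamma_0=\pi_0$ and
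$$\hat\gamma_k=\frac{\hat c_{k-1}}N\sum_iK_k(\xi^i;\cdot\,,z_k),\qquad \hat c_k=\int\hat\gamma_k\,dy .$$
Then $\hat\pi_k=\hat\gamma_k/\hat c_k$, and $\mathbb E\hat\gamma_k=\gamma_k$ by induction.

Let $\bar K_k$ equal $K_k$ where the $k$th inequality in (6) holds, and zero elsewhere. Let $\bar\gamma_k\le\gamma_k$ be the sub-density propagated by these kernels. Put
$$D_k=\iint\mathbb E(\bar\gamma_k-\hat\gamma_k)^+\,dy\,dz_{1:k},\qquad s=\min(\bar\gamma_{k-1},\hat\gamma_{k-1}).$$
We have
$$\hat\gamma_k\ge W:=\frac{\hat c_{k-1}}N\sum_i\frac{s(\xi^i)}{\hat\gamma_{k-1}(\xi^i)}\,\bar K_k(\xi^i;\cdot\,,z_k).$$
Given the earlier samples, $W$ has mean $\int s\bar K_k\,dy'$ and variance at most
$$\frac{\hat c_{k-1}}N\int s\bar K_k^2\,dy'\le\frac{\hat c_{k-1}}{c_{k-1}}\,\frac AN\,\gamma_k^2 .$$
Since $\mathbb E\hat c_{k-1}=c_{k-1}$, it follows that $\mathbb E|W-\int s\bar K_k\,dy'|\le\sqrt{A/N}\,\gamma_k$. The nonnegative function $\bar\gamma_k-\int s\bar K_k\,dy'$ has expected integral at most $D_{k-1}$. Hence $D_k\le D_{k-1}+\sqrt{A/N}$.

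By (6), $\iint(\gamma_n-\bar\gamma_n)\le\epsilon$. Unbiasedness now gives
$$\iint\mathbb E|\gamma_n-\hat\gamma_n|=2\iint\mathbb E(\gamma_n-\hat\gamma_n)^+\le2\epsilon+2n\sqrt{A/N}.$$
Finally, $c_n\mathrm{TV}(\gamma_n/c_n,\hat\pi_n)\le\int|\gamma_n-\hat\gamma_n|\,dy$. ∎

**Proposition 1.** *Let Assumption 1 hold, and let $\pi_0$ be any density on $\Omega$. If $R>R_*+d\delta$ and $N=\lceil e^{Rn}\rceil$, then Algorithm 1 satisfies $\mathbb E\,\mathrm{TV}(\pi_n,\hat\pi_n)\to0$.*

*Proof.* Use the coupling of Lemma 3. Let $\tilde\gamma_k$ be the density of $(x_k,z_{1:k})$ in (1) with a standard Gaussian prior. By Markov's inequality, applied in (4) and in (1) respectively, each of
$$\gamma_k(y_k,z'_{1:k})\ge n^{-2}\tilde\gamma_k(y_k,z'_{1:k}),\qquad c_{k-1}(z_{1:k-1})\le n^2p(z_{1:k-1})$$
fails with probability at most $n^{-2}$. So with probability tending to one these hold for all $k\le n$, the coupling succeeds, and $\max_k|\zeta_k|^2\le\sqrt n$.

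By Lemma 2(c), the backward orbit of $y_k$ is exponentially close to the true orbit. Lemmas 1 and 2 then give
$$\begin{aligned}
\tilde\gamma_k(y_k,z_{1:k})&=e^{-k\sum_i\lambda_i+o(n)}\,p(z_{1:k}\mid x_0),\\
p(z_{1:k-1})&=e^{-kI+o(n)}\,p(z_{1:k}\mid x_0),\\
K_k\le\det P_k(y_k^-)^{-1/2}&\le e^{d\delta n-k\sum_i\lambda_i'+o(n)} .
\end{aligned}$$
Thus $K_kc_{k-1}/\gamma_k\le e^{kR_*+d\delta n+o(n)}$. Since $R_*\ge0$, condition (6) holds with $\epsilon\to0$ and $A=e^{R'n}$ for any $R'$ between $R_*+d\delta$ and $R$. Apply Lemma 4, and return to the model (1) by Lemma 3 and (S). ∎

### C. Analysis of Arbitrary Mixtures

We now show that a component either occupies a small volume or puts most of its mass in the gaps between the sheets. Fix $\beta>0$ and $\ell\ge1$. Call a set $S$ *porous at $y$ along $v$* if, for some $0<s<1/(10\ell)$,
$$\operatorname{Leb}\{t\in[-s,s]:y+tv\in S\}<\beta s .$$
The *test directions* of a matrix $T$ are the vectors $T(e_i+e_j)/2$ with $i\le j$.

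**Lemma 5.** *Let $S$ be a Borel subset of a ball of radius $\ell$, and let $\pi$ be a density with $\pi\le B$ on $S$. Suppose that, for every $y\in S$ and every $T$ with $\|T\|\le1$ and $|\det T|>V$, the set $S$ is porous at $y$ along a test direction of $T$. Then every mixture $q$ of $M$ Gaussians satisfies*
$$\mathrm{TV}(\pi,q)\ge\pi(S)-MB(2\ell)^dV-2d^2\beta-d/\ell^2 .$$

*Proof.* Take a component $G$ with unit principal axes $a_i$ and standard deviations $\sigma_i$. Let $E$ be its ellipsoid of Mahalanobis radius $\ell$, so that $G(E^c)\le d/\ell^2$. Let $T$ have columns $\min(\sigma_i,1)a_i$.

If $|\det T|\le V$, call $G$ small. Then $S\cap E$ lies in a box of volume at most $(2\ell)^dV$.

Otherwise, for each test direction $v$, let $S_v$ be the set of points of $S\cap E$ at which $S$ is porous along $v$. These sets cover $S\cap E$. Fix a line parallel to $v$. The Mahalanobis length of $v$ is at most one, so $G$ varies by a factor of at most two on each porosity interval $J$ centered in $S_v$. Hence $\int_{J\cap S}G\le\beta\int_JG$.

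Any compact subset of $S_v$ on the line is covered by finitely many such intervals, and these can be chosen to overlap at most twice. Summing, and integrating over the lines, gives $G(S_v)\le2\beta$. Thus $G(S)\le2d^2\beta+d/\ell^2$.

Remove from $S$ the ellipsoids of the small components. What remains has $\pi$-mass at least $\pi(S)-MB(2\ell)^dV$, and $q$-mass at most $2d^2\beta+d/\ell^2$. ∎

**Lemma 6.** *Let $Q$ be symmetric, with invertible leading $m\times m$ block $Q'$. Suppose that the last $d-m$ rows of $T$ form a matrix of norm at most $b$, and that $\|T^TQT\|\le b^2$. Then $|\det T|\le b^d|\det Q'|^{-1/2}$.*

*Proof.* Multiplying $T$ on the right by an orthogonal matrix, we may assume that it is upper triangular, with diagonal blocks $T_1$ and $T_2$. Then $|\det T_2|\le b^{d-m}$. The leading block of $T^TQT$ is $T_1^TQ'T_1$, so $(\det T_1)^2|\det Q'|\le b^{2m}$. ∎

The next lemma supplies the porosity. It uses Taylor polynomials of high degree, as in Yomdin's work [14], because a saddle-shaped sheet can nearly contain long line segments. For a regular $x$, put $x_k=f^k(x)$ and
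$$\varphi(y)=U_0^{-1}(f^{-n}(y)-x).$$

**Lemma 7.** *Fix $\beta>0$ and $\theta>0$, with no $-\lambda_i$ a positive integer multiple of $\theta$. For each regular $x$ there are $a(x)>0$ and $n_0(x)$, measurable in $x$, such that for $n\ge n_0(x)$ and $0<|v|\le1$ one of the following holds.*

*(A) $|D\varphi(x_n)v|\le e^{4\theta n}$ and $|D^2\varphi(x_n)[v,v]|\le e^{8\theta n}$.*

*(B) For some $0<s<e^{-4\theta n}$,*
$$\operatorname{Leb}\{t\in[-s,s]:|f^{-n}(x_n+tv)-x|\le a(x)\}<\beta s .$$

*Proof.* Fix an integer $L\ge2$ with $L\theta\ge\chi$. Constants $C$ depend on $x$, $\theta$ and $L$, but not on $n$, $k$, $v$ or the small number $\eta$ chosen below. The maps
$$\Phi_k(w)=U_{k-1}^{-1}\big(f^{-1}(x_k+U_kw)-x_{k-1}\big)$$
satisfy $\Phi_k(0)=0$ and $D\Phi_k(0)=\Lambda^{-1}$. By regularity, their derivatives of orders $2,\dots,L+1$ are bounded by $Ce^{\theta k}$ on $|w|\le e^{-\theta k}$.

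Put $w_k(t)=U_k^{-1}(f^{k-n}(x_n+tsv)-x_k)$, so that $w_{k-1}=\Phi_k\circ w_k$. Let $W_k(t)=\sum_{j=1}^Lb_{k,j}t^j$ be its Taylor polynomial. Since $b_{k,j}$ is proportional to $s^j$, we can choose $s>0$ so that
$$\max_{0\le k\le n,\ 1\le j\le L}e^{(j+1)\theta k}|b_{k,j}|=\eta . \tag{7}$$
If $s\ge e^{-4\theta n}$, then $|b_{0,1}|,|b_{0,2}|\le\eta\le1/2$ gives (A). Assume from now on that $s<e^{-4\theta n}$.

*Step 1: $W_0$ has a large coefficient.* The difference $b_{k-1,j}-\Lambda^{-1}b_{k,j}$ is a sum of terms $D^l\Phi_k(0)[b_{k,j_1},\dots,b_{k,j_l}]/l!$ with $l\ge2$ and $j_1+\dots+j_l=j$. By (7), its norm is at most $C\eta^2e^{-(j+1)\theta k}$. So the $i$th coordinate $\alpha_k$ of $e^{(j+1)\theta k}b_{k,j}$ satisfies
$$\alpha_{k-1}=e^{-\lambda_i-(j+1)\theta}\alpha_k+O(\eta^2).$$
The multiplier is not one. Iterate from $k=n$ if it is less than one, and from $k=0$ otherwise. This gives $|\alpha_k|\le|\alpha_0|+|\alpha_n|+C\eta^2$.

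The curve $w_n$ is linear, with $|b_{n,1}|\le Cse^{\theta n}$. Hence (7) implies
$$\eta\le C\big(\max_j|b_{0,j}|+e^{-\theta n}+\eta^2\big).$$
For small $\eta$ and large $n$, we obtain $\max_j|b_{0,j}|\ge\eta/C$.

*Step 2: $w_0$ is close to $W_0$.* The Taylor polynomial of degree $L$ of $\Phi_k\circ W_k$ is $W_{k-1}$. Since $W_k^{(L+1)}=0$, every term in the derivative of order $L+1$ of $\Phi_k\circ W_k$ contains at least two derivatives of $W_k$. On $[-1,1]$ these satisfy $|W_k^{(j)}|\le C\eta e^{-(j+1)\theta k}$. Therefore, on $[-1,1]$,
$$|\Phi_k\circ W_k-W_{k-1}|\le C\eta^2e^{-(L+2)\theta k}.$$

Let $\rho_k=e^{(L+2)\theta k}\sup_{[-1,1]}|w_k-W_k|$, so that $\rho_n=0$. If $\rho_k\le\eta$, both curves lie in the ball of radius $(L+1)\eta e^{-2\theta k}$, where $\|D\Phi_k\|\le e^\chi+C\eta$. For small $\eta$, this gives
$$\rho_{k-1}\le e^{-(L+2)\theta}(e^\chi+C\eta)\rho_k+C\eta^2\le e^{-\theta}\rho_k+C\eta^2 .$$
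By backward induction, $\rho_k\le C\eta^2\le\eta$ for all $k$.

*Step 3: the sublevel set is small.* If $|t|\le1$ and $|f^{-n}(x_n+tsv)-x|\le\eta^2$, then $|W_0(t)|\le C\eta^2$ by Step 2. By Remez's inequality, a real polynomial of degree at most $L$ with a coefficient of modulus $c$ has modulus at most $u$ on a subset of $[-1,1]$ of measure at most $C_L(u/c)^{1/L}$. By Step 1, the values of $t$ in question therefore have measure at most $C\eta^{1/L}$. Choose $\eta$ so that this is less than $\beta$, and put $a(x)=\eta^2$. This proves (B).

All constants are determined by bounds on $e^{-\theta k/(L+2)}\|U_k^{\pm1}\|$, so the choices can be made measurably. ∎

**Proposition 2.** *Let Assumptions 1 and 2 hold, and let $R<R_*$ and $\beta>0$. There are sets $\Omega_1\subset\Omega_2\subset\cdots$ exhausting almost all of $\Omega$ with the following property. For every density $\pi_0$ carried by a subset of $\Omega_j$ of diameter at most $1/j$,*
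$$\liminf_n\mathcal E_n(\lceil e^{Rn}\rceil)\ge p_*-2d^2\beta\qquad\text{if }R\ge0 .$$

*Proof.* Choose $\theta$ as in Lemma 7 with $(8d+1)\theta<R_*-R$, and let $\Omega_j=\{a>1/j\}$. For each $x$, let $F$ be a defining function of $\Gamma$ whose differential at $x$ is the last row of $U_0^{-1}$.

Given the measurements, let $S$ consist of the points $f^n(x)$, with $x$ in the set carrying $\pi_0$, for which
$$n\ge n_0(x),\qquad \|U_0^TD^2F(x)U_0\|\le n,\qquad \|U_n^{\pm1}\|\le e^{\theta n},\qquad\kappa_n(x)\ge e^{-\theta n},$$
$$\pi_n(f^n(x))\le B:=e^{n(I-\sum_i\lambda_i+\theta)}.$$
By Lemma 1 and Assumption 2, $\liminf_n\mathbb E\pi_n(S)=\liminf_n\mathrm{Prob}(x_n\in S)\ge p_*$.

Fix $\ell$ so that $\Omega$ lies in a ball of radius $\ell$, and let $n$ be large. Suppose that $T$ is invertible with $\|T\|\le1$, and that $S$ is not porous at some $y=f^n(x)\in S$ along any test direction of $T$. All of $f^{-n}(S)$ lies within $a(x)$ of $x$, so (B) is excluded. Thus (A) holds for every test direction.

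The function $\psi=F\circ f^{-n}$ satisfies, at $y$,
$$D^2\psi[v,v]=(D^2\varphi[v,v])_d+D^2F[U_0D\varphi\,v,\,U_0D\varphi\,v].$$
Polarization now gives, with $b=e^{5\theta n}$,
$$\|D\varphi\,T\|\le b,\qquad\|T^TD^2\psi\,T\|\le b^2 . \tag{8}$$

Let $\Delta=\operatorname{diag}(e^{n\lambda_i'})$. Write $T=U_n\Delta T'$ and $Q=(U_n\Delta)^TD^2\psi\,(U_n\Delta)$. Since $D\varphi=\Lambda^{-n}U_n^{-1}$, the last $d-m$ rows of $D\varphi\,T$ are those of $T'$. So $T'$ and $Q$ satisfy the norm conditions of Lemma 6.

The leading block $Q'$ has entries $e^{-\chi n}D^2\psi[U_ne_i,U_ne_j]$. On the tangent space of $f^n(\Gamma)$, the form $D^2\psi$ is $\pm|\nabla\psi|$ times the second fundamental form, and $|\nabla\psi|\ge e^{(\chi-\theta)n}$. The Gram determinant of $U_ne_1,\dots,U_ne_m$ is at least $e^{-2m\theta n}$. Therefore
$$|\det Q'|\ge e^{-3m\theta n}\kappa_n\ge e^{-4d\theta n}.$$
Lemma 6 gives $|\det T'|\le e^{7d\theta n}$, and hence
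$$|\det T|\le V:=e^{n(\sum_i\lambda_i'+8d\theta)} .$$

Thus Lemma 5 applies. Since $e^{Rn}BV=e^{n(R-R_*+(8d+1)\theta)}\to0$, the claim follows by taking expectations, letting $n\to\infty$, and then letting $\ell\to\infty$. ∎

The two propositions combine to give the main result.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\pi_0=\mathcal G(\cdot\,;\bar x,r^2\mathrm{Id})$. For almost every $\bar x\in\Omega$ and every $0<\epsilon<p_*$,*
$$\lim_{r\to0}\liminf_{n\to\infty}\frac{\log M_n(\epsilon)}n=\lim_{r\to0}\limsup_{n\to\infty}\frac{\log M_n(\epsilon)}n=\sum_{i=1}^d\left(\lambda_i-\frac{\lambda_d}2\right)^+-I .$$
*The upper bound needs only Assumption 1, and is attained by Algorithm 1.*

*Proof.* Consider rational $0\le R<R_*$ and $\beta>0$. For each such pair, almost every $\bar x$ is a Lebesgue density point of some $\Omega_j$. Condition $\pi_0$ on the part of $\Omega_j$ within $1/(2j)$ of $\bar x$. This changes $\pi_0$ by $o(1)$ in TV as $r\to0$, so Proposition 2 and (S) give the lower bound. If $R_*=0$, the lower bound is trivial. Conditioning on $\Omega$ and using Proposition 1 gives the upper bound in the same way. ∎

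**Remark 1 (Clustering).** The lower bound concerns the best mixture chosen with knowledge of $\pi_n$. It therefore holds for every clustering scheme and every number of particles. Conversely, one particle per component attains the optimal rate once the covariances have the shape (3).

**Remark 2 (The curse of dimensionality).** Let $d_0$ be the number of nonnegative exponents. Since $I\le\sum_i\lambda_i^+$,
$$R_*\ge d_0\chi/2 \tag{9}$$
for every sensor. Measurements can identify the sheet that contains the state, but that sheet still has to be covered. Each unstable or neutral direction multiplies the cost by at least $e^{\chi n/2}$.

**Remark 3 (The value of full covariances).** For spherical components the optimal rate is $\sum_i(\lambda_i-\lambda_d)-I$, without Assumption 2. For the upper bound, use $P_k=e^{-2\chi k-2\delta n}\mathrm{Id}$ in Proposition 1. For the lower bound, $T$ is a multiple of an orthogonal matrix, and the first inequality in (8) gives $\|T\|\le e^{(6\theta-\chi)n}$. For an unobserved area-preserving map with exponents $\pm\lambda$ and curved sheets, the rate is thus $3\lambda/2$ with full covariances and $2\lambda$ with spherical ones.

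**Remark 4 (The prior).** The lower bound needs some condition on the prior. If $\pi_0$ is an invariant density and $h=0$, then $\pi_n=\pi_0$ for all $n$.

### D. Relationship to Other Nonlinear Filters

Algorithm 1 has the form of a regularized particle filter [15]. What is new in it is the covariance rule (3), together with the proof that the resulting size is optimal among all Gaussian mixtures. The adaptive filters [3]–[5] and the PGM filter [7] choose their mixtures by local error indicators or by clustering. We know of no earlier matching bounds on the number of components that such filters need.

Paulin, Jasra, Crisan and Beskos [16] prove that one Gaussian approximates the filter of a chaotic system in TV at a fixed time, when the measurements become precise or frequent. Theorem 1 describes the opposite regime of a fixed sensor and a growing horizon. It is also known that ensemble sizes in data assimilation are tied to the unstable and neutral directions [17]. The size of a mixture depends in addition on the strongest contraction.

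The rule that thickness equals the square of width is the parabolic scaling of curvelets [18]. Erb, Hangelbroek and Ron [19] used it for the static approximation of planar functions by anisotropic Gaussians. Here it has to be carried along a nonuniformly hyperbolic orbit, and matched by a lower bound for all covariances.

## IV. Implementation: Coordinates and Process Noise

**1) Coordinates.** The exponents and $I$ do not depend on the coordinates, but curvature does. The next result shows that any gain from special coordinates is destroyed by an arbitrarily small change in them.

Fix a closed ball containing $\Omega$ and the support of $\nu$ in its interior. For $c$ outside the ball, consider the coordinates $\iota_c(x)=(x-c)/|x-c|^2$ on the ball, extended to a diffeomorphism of $\mathbb R^d$. After composition with a similarity, $\iota_c$ tends smoothly to the identity on the ball as $|c|\to\infty$.

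**Proposition 3.** *Let Assumption 1 hold. For almost every $c$, the system written in the coordinates $\iota_c$ satisfies Assumption 2 with $p_*=1$.*

*Proof.* Transport $U_0$ and $\Gamma$ by $\iota_c$. Let $y=f^n(x)$, let $\mathbf n$ be the unit normal of $f^n(\Gamma)$ at $y$, and let $k_1,\dots,k_m$ be the eigenvalues of the restricted second fundamental form. Inversion is conformal and maps tangent spheres to tangent spheres. Up to a common sign, the new eigenvalues are
$$|y-c|^2k_i+2\langle\mathbf n,y-c\rangle .$$
Let $c$ range over a compact set outside the ball. If one of these numbers has modulus at most $n^{-2}$, then $(y-c)/|y-c|^2$ lies in one of $m$ slabs of width $O(n^{-2})$. Such values of $c$ have measure $O(n^{-2})$. By the Borel–Cantelli lemma and Fubini's theorem, for almost every $c$ and almost every $x$, the new $\kappa_n$ is eventually at least $n^{-2m}$. ∎

**2) Process noise.** Replace the dynamics by $x_k=f(x_{k-1})+\sigma\xi_k$, with independent standard Gaussian $\xi_k$. Let $M_n^\sigma(\epsilon)$ be the size for this model.

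**Corollary 1.** *In the setting of Theorem 1, let $\alpha<R_*/\chi$. For all small $r$, and then all small $\sigma$,*
$$\sup_nM_n^\sigma(\epsilon)\ge\sigma^{-\alpha}.$$
*In particular, this holds for every $\alpha<d_0/2$, whatever the sensor.*

*Proof.* We may assume $\alpha>0$. Choose $\delta>0$ and $R<R_*$ with $R/(\chi+\delta)>\alpha$, and let $n=\lfloor\log(1/\sigma)/(\chi+\delta)\rfloor$. Condition the prior as in the proof of Theorem 1. By Lemma 3 with $\sigma_k=\sigma$, the laws of $(x_n,z_{1:n})$ with and without process noise are then at distance $o(1)$ as $\sigma\to0$. Apply Proposition 2 and (S). The last claim follows from (9). ∎

## V. Examples

### A. Example 1: A Stable Node

Let $f(u,v)=(au,\,bv+u^2)$ with $0<a<1$ and $0<b<a^2$. The function $v'=v-u^2/(a^2-b)$ is multiplied by $b$ at each step. Assumption 1 holds on $\Omega=\{|u|,|v'|\le1\}$, with $\nu$ the point mass at the origin and $I=0$.

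Take for $\Gamma$ a level curve of $v'$. Its images are level curves, so $\kappa_n\to2/(a^2-b)$. Thus $p_*=1$ and
$$R_*=\log(a/\sqrt b)>0 .$$
The mixture must grow exponentially even without chaos. If the term $u^2$ is removed and $h=0$, the exponents are unchanged and one Gaussian suffices. So Assumption 2 cannot be dropped.

### B. Example 2: The Lorenz 63 System

Let $f$ be the time-$\tau$ map of
$$\dot x_1=10(x_2-x_1),\qquad\dot x_2=28x_1-x_2-x_1x_3,\qquad\dot x_3=x_1x_2-\tfrac83x_3,$$
whose noisy version is a test case in [7]. We use the following known facts [20]–[22].

- The attractor contains exactly one equilibrium, the origin.
- It has a continuous dominated splitting $E^s\oplus E^{cu}$. The line $E^s$ is contracted, and area in the plane $E^{cu}$ is expanded.
- It is the support of a mixing SRB measure $\nu$.
- The stable foliation extends to a trapping region $\Omega$ and is absolutely continuous. A random point with a density on $\Omega$ can be moved along its stable leaf to a point whose law is absolutely continuous with respect to $\nu$.

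These give Assumption 1, and show that the law of the state converges weakly to $\nu$. Per unit time the exponents are $\lambda>0$, $0$ and $-\lambda-41/3$, so $m=2$. It remains to check the curvature.

The surface $\Gamma$ is transverse to the stable direction. By domination, the tangent planes of $f^n(\Gamma)$ approach $E^{cu}$. The second fundamental form obeys an affine recursion whose coefficients are continuous in the point and the tangent plane. Over the attractor, its $n$-step linear part has norm at most
$$C\,\|Df^n|_{E^s}\|\,\|(Df^n|_{E^{cu}})^{-1}\|^2 . \tag{10}$$

The growth rate of (10) is negative for every ergodic measure. For measures other than the point mass at the origin, the exponents in $E^{cu}$ are zero and a positive number. At the origin the eigenvalues are $-8/3$ and $\lambda_\pm=(-11\pm\sqrt{1201})/2$, and $\lambda_-+16/3<0$. The maximal growth rate of a continuous subadditive sequence on a compact set is attained by an ergodic measure [23]. So (10) decays exponentially and uniformly. The recursion therefore has a continuous invariant solution on the attractor, and the second fundamental forms of $f^n(\Gamma)$ approach it.

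We compute this solution at the origin. Write $(x_1,x_2)=u\,(10,10+\lambda_+)+s\,(10,10+\lambda_-)$. Then
$$\dot s=\lambda_-s+c\,(u+s)x_3,\qquad c=10/\sqrt{1201}.$$
The quadratic part $s=Au^2+Bux_3+Cx_3^2$ of a transported surface obeys
$$\dot A=(\lambda_--2\lambda_+)A,\qquad\dot B=(\lambda_--\lambda_++\tfrac83)B+c,\qquad\dot C=(\lambda_-+\tfrac{16}3)C .$$
The invariant solution has $A=C=0$ and $B\ne0$, so it is nondegenerate. By continuity it is nondegenerate near the origin, and hence on a set of positive $\nu$-measure. Assumption 2 follows.

**Corollary 2.** *For the Lorenz 63 system in its usual coordinates, any locally Lipschitz sensor and all sufficiently small $\epsilon$, Theorem 1 holds with*
$$R_*/\tau=2\lambda+\tfrac{41}3-I/\tau,\qquad 0\le I/\tau\le\lambda .$$

With the numerical value $\lambda\approx0.91$, the rate lies between about $14.6$ and $15.5$ per unit time. This is some sixteen times the entropy of the flow.

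### C. Example 3: The Two-Body Problem

Orbit uncertainty propagation is a principal application of mixtures [4]. All exponents vanish there, but Lemmas 5 and 6 still give the growth law.

Let $y=(q,\dot q)\in\mathbb R^6$ move with energy $H=|\dot q|^2/2-1/|q|$, without measurements. Let $\bar x$ lie on an ellipse of eccentricity $e\in(0,1/2)$. Let $\pi_0$ be any density supported within distance $r$ of $\bar x$.

**Proposition 4.** *Let $0<\epsilon<1$ and $\alpha<7/2$. For all small $r$, and then all large $t$,*
$$t^\alpha\le M_t(\epsilon)\le Ct^{7/2},$$
*where $C$ depends on $\pi_0$ and $\epsilon$.*

*Proof.* Let $\omega=(-2H)^{3/2}$ be the mean motion and $\vartheta$ the mean anomaly. Both are smooth near the compact set swept out by the orbits. The flow adds $t\omega$ to $\vartheta$ and preserves volume.

*Upper bound.* By (S), we may assume that $\pi_0$ is smooth. Then $\pi_t(y)=\Psi(y,t\omega(y))$, where $\Psi$ is Lipschitz and compactly supported in $y$. Fix a small $c>0$, and cover the support by a grid of cubes of side $(c/t)^{1/2}$. On each cube, $t\omega$ is within $O(c)$ of its linearization at the center.

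Fill all but a fraction $O(c)$ of each cube with boxes that have one side $c/t$ along the gradient at the center and five sides $c(c/t)^{1/2}$. On each box, $\pi_t$ varies by $O(c)$. There are $O_c(t^{7/2})$ boxes. By affine invariance, the uniform law on a box is within $c$ of a mixture of $O_c(1)$ Gaussians. The total error is $O(c)$.

*Lower bound.* Let $S$ be the image of the part of the initial ball where $\pi_0\le B$. Choose the constant $B$ so that $\pi_t(S)$ is close to one. On $S$, the function $\psi=\vartheta-t\omega$ is within $O(r)$ of a constant modulo $2\pi$.

Fix $\theta>0$ with $6\theta<7/2-\alpha$, and an integer $L\ge2$ with $(L+1)\theta>1$. For $y\in S$ and $|v|\le1$, let $b_j$ be the Taylor coefficients of $u\mapsto\psi(y+uv)$. Either $|b_j|\le t^{j\theta}$ for $1\le j\le L$, or $\max_{1\le j\le L}|b_j|s^j=1/L$ for some $s<t^{-\theta}$.

In the second case, $\psi(y+usv)-\psi(y)$ is within $O(t^{1-(L+1)\theta})$ of a polynomial with largest coefficient $1/L$ on $|u|\le1$. Its modulus is below $2$, so no wrapping occurs. By Remez's inequality, $S$ is porous at $y$ along $v$, with $\beta=O(r^{1/L})$.

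Hence, if $\|T\|\le1$ and $S$ is not porous at $y$ along any test direction of $T$,
$$\|D\psi\,T\|\le Ct^\theta,\qquad\|T^TD^2\psi\,T\|\le Ct^{2\theta}.$$
The Hessian $D^2H$ is invertible, and
$$\nabla H^T(D^2H)^{-1}\nabla H=|\dot q|^2-\frac1{2|q|}>0,$$
because $|q||\dot q|^2\ge1-e>1/2$. So $D^2H$ is nondegenerate on $\nabla H^\perp$. For large $t$, it follows that $D^2\psi/t$ is uniformly nondegenerate on $\nabla\psi^\perp$, and that $|\nabla\psi|$ is of order $t$.

Rescale $\nabla\psi^\perp$ by $t^{-1/2}$ and the normal direction by $|\nabla\psi|^{-1}$. Lemma 6 with $m=5$ gives $|\det T|\le V:=Ct^{-7/2+6\theta}$. Since $t^\alpha V\to0$, Lemma 5 with small $r$ and large $\ell$ completes the proof. ∎

## VI. Conclusions

The number of Gaussians needed to represent a nonlinear filter has been shown to grow at the rate $\sum_i(\lambda_i-\lambda_d/2)^+-I$. A recursive filter with explicit covariances attains this rate, and no choice of mixture improves on it when the propagated sheets are curved. The curvature condition is generic, and it holds for the Lorenz 63 system. For two-body motion in Cartesian coordinates, the growth is polynomial with exponent $7/2$.

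These results concern the $L_1$ accuracy of the density, which is the criterion of [7]. They do not prevent a small mixture from giving good point estimates. With process noise, the lower bound of Corollary 1 is proved, but a matching upper bound that is uniform in time remains open.
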